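# When is the memory bound critical in the adaptive global Barzilai–Borwein method?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The adaptive global Barzilai–Borwein method of Nosratipour, Solaymani Fard and Hashemi Borzabadi lengthens the memory of its nonmonotone line search at large gradients and shortens it at small ones, between bounds $m\le M$. We ask which bound governs the worst-case number of iterations needed to bring the gradient norm of a nonconvex function below $\varepsilon$. We impose mild restrictions on the stepsize parameters and regard the first trial stepsize as part of the instance.

For an $L$-Lipschitz gradient, fixed $m$ and a sufficiently large initial gap $\Delta$, there is a threshold for $M$ of order $\ln(1/\varepsilon)$. The complexity is $\Theta((m+1)\varepsilon^{-2})$ below it and $\Theta(M\varepsilon^{-2})$ above it. The earlier adaptive rule based on Lipschitz estimates pays the factor $M+1$ for every fixed $M$.

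If the Hessian also has a prescribed modulus of continuity, memory has only an additive cost. For every memory rule and every $\sigma>0$, the method stops within $(1+\sigma)L\Delta\varepsilon^{-2}+C_\sigma(M+1)$ iterations, provided that the trial stepsize used after negative curvature is at least $1/L$. The leading constant $L\Delta$ involves neither the memory nor the Armijo parameter, and it is exact for Lipschitz Hessians.

**KEYWORDS** Unconstrained optimization; Barzilai–Borwein gradient method; nonmonotone line search; adaptive memory; worst-case complexity

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth, bounded below and possibly nonconvex. A gradient method for (1) has the form $x_{k+1}=x_k-t_kg_k$, with $g_k=\nabla f(x_k)$. Barzilai and Borwein (BB) [1] proposed the stepsize $t_{k+1}=1/\gamma_k$, where

$$\gamma_k=\frac{s_k^\top y_k}{s_k^\top s_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{2}$$

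On strictly convex quadratics, Raydan [2] proved convergence and Dai and Liao [3] proved an R-linear rate. Li and Sun [4] improved the rate, and Yang and Yuan [5] recently found the sharp asymptotic factor, also locally for nonquadratic functions. These results concern the method without a line search.

For general functions, Raydan [6] combined the BB step with the line search of Grippo, Lampariello and Lucidi (GLL) [7]. The resulting global BB (GBB) method accepts a stepsize $t$ when

$$f(x_k-tg_k)\le R_k-\delta t\|g_k\|^2,\qquad R_k=\max_{0\le j\le\min(k,M_k)}f_{k-j}. \tag{3}$$

In [6] the memory $M_k$ is constant. Plagianakos, Magoulas and Vrahatis (PMV) [8] adapted it by means of local Lipschitz estimates. Nosratipour et al. [9] argued that the gradient norm is a better guide. Their rule, called HNS, moves $M_k$ within an interval $[m,M]$, upwards at large gradients and downwards at small ones. A more recent adaptive rule appears in [10].

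The theory and the experiments in [9] treat the upper bound $M$ very differently. The convergence proofs work with blocks of $M$ iterations and do not use the direction in which the memory is adapted. Yet the authors report, on numerical grounds, that the value of $M$ is "not critical". This raises the question of the present paper: *does the adaptive method pay for its longest memory, for its shortest memory, or for neither?*

Existing complexity theory does not decide this. Cartis, Sampaio and Toint [11] proved an $O(\varepsilon^{-2})$ bound for gradient-related methods with the test (3), and Grapiglia and Sachs [12,13] treated more general nonmonotone terms. For stepsizes bounded below by a multiple of $1/L$, the standard argument gives

$$O\!\left(\frac{(M+1)L\Delta}{\delta\,\varepsilon^2}\right) \tag{4}$$

iterations, where $L$ is a Lipschitz constant of the gradient and $\Delta\ge f_0-\inf f$. This bound is the same for all memory rules, and it makes no use of (2). With the parameters of [9], the factor $(M+1)/\delta$ equals $160{,}000$.

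We show that the answer depends on the smoothness class. All our results assume the parameter conditions (P) of Section 3, which allow $\delta=10^{-4}$ with stepsize halving. In the lower bounds we choose the first trial stepsize together with the starting point.

* **Lipschitz gradient.** For HNS with fixed $m$, the factor $M+1$ in (4) can be replaced by $m+1$ as $\varepsilon\to0$, provided that $M\le\theta\ln(1/\varepsilon)$ with $\theta<\theta_-$. If $M\ge\theta\ln(1/\varepsilon)$ with $\theta>\theta_+$ and $\Delta$ is large enough, the complexity is $\Theta(M\varepsilon^{-2})$. The constants $\theta_\pm$ are explicit, and their ratio tends to one as the upper safeguard on the stepsize grows. PMV pays the factor $M+1$ for every fixed $M$. Thus the gradient norm is provably the better guide in the worst case.

* **Hessian with a prescribed modulus of continuity.** For every memory rule and every $\sigma>0$, the number of iterations is at most
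$$(1+\sigma)\frac{\hat L\Delta}{\varepsilon^2}+C_\sigma(M+1). \tag{5}$$
Here $\hat L=\max\{L,1/\lambda_-\}$, and $\lambda_-$ is the trial stepsize used after negative curvature. The constant $C_\sigma$ is not explicit, but it is independent of $\varepsilon$, $M$ and $n$. For Lipschitz Hessians the constant $\hat L\Delta$ is exact, and for HNS with large $\Delta$ a term of order $M$ is necessary.

As far as we know, these are the first complexity bounds that distinguish between adaptive memory rules, and (5) gives the first exact leading constant for the GBB method on nonconvex functions.

Several tools come from earlier work. Controlling high spectral components by low ones goes back to [2], and comparison with a frozen quadratic model appears in [3,5]. Yang and Yuan use spectral measures and compactness for positive definite problems without a line search [5,14]. Here the model may be singular or indefinite, and backtracking alters the steps. Our lower bounds interpolate prescribed iterates, in the manner of Cartis, Gould and Toint [15].

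Section 2 states the algorithm and gives a motivating example. Section 3 proves the upper bounds, Section 4 constructs the worst-case examples, and Section 5 concludes.

**Notation.** We write $f_k=f(x_k)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ the maximum norm. The projection onto $[m,M]$ is denoted by $\Pi$. The bounds $m$ and $M$ are called $M_{\min}$ and $M_{\max}$ in [9].

## 2. The adaptive GBB gradient method

A *memory rule* is any way of choosing integers $M_k\in[m,M]$. The GLL rule takes $M_k=M$. With $\eta_1=10^{-3}$ and $\eta_2=10^{-1}$, the HNS rule is

$$M_k=\begin{cases}\Pi(M_{k-1}+1),&\|g_k\|_\infty\ge\eta_2,\\ M_{k-1},&\eta_1\le\|g_k\|_\infty<\eta_2,\\ \Pi(M_{k-1}-1),&\|g_k\|_\infty<\eta_1.\end{cases} \tag{6}$$

With $L_k=\|y_{k-1}\|/\|s_{k-1}\|$, the PMV rule keeps $M_k=M_0$ for $k\le2$ and then sets

$$M_k=\begin{cases}\Pi(M_{k-1}+1),&L_k<L_{k-1}<L_{k-2},\\ \Pi(M_{k-1}-1),&L_k>L_{k-1}>L_{k-2},\\ M_{k-1},&\text{otherwise.}\end{cases} \tag{7}$$

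**Algorithm 1: GBB method with a memory rule**

*Input:* $x_0$; $\lambda_0,\varepsilon>0$; $\delta,\rho\in(0,1)$; $0<\lambda_{\min}\le\lambda_{\max}$; $0<\lambda_-\le\lambda_{\max}$; integers $0\le m\le M_0\le M$.

For $k=0,1,\dots$:

1. If $\|g_k\|<\varepsilon$, set $N=k$ and stop.
2. Let $t_k$ be the first of $\lambda_k,\rho\lambda_k,\rho^2\lambda_k,\dots$ that satisfies (3).
3. Set $x_{k+1}=x_k-t_kg_k$ and compute $\gamma_k$ by (2).
4. If $\gamma_k<0$, set $\lambda_{k+1}=\lambda_-$. Otherwise set $\lambda_{k+1}=\min\{\lambda_{\max},\max\{\lambda_{\min},1/\gamma_k\}\}$, where $1/0=\infty$.
5. Choose $M_{k+1}$ by the memory rule.

The listing in [9] has $\lambda_-=1/\lambda_{\max}$, whereas the spectral projected gradient method [16] uses $\lambda_-=\lambda_{\max}$. We allow either choice.

The following example shows that bounds on the trial stepsizes alone cannot remove the factor $(M+1)/\delta$ from (4), even for very smooth functions.

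**Example (a straight valley).** Fix a smooth function $\psi\ge0$ with $\psi(u)=-u$ for $u\le-1$ and $\psi(u)=0$ for $u\ge0$. Let

$$f(u,v)=\alpha\psi(u)+\tfrac L2v^2. \tag{8}$$

For small $\alpha>0$, the gradient is $L$-Lipschitz and the Hessian has Lipschitz constant $O(\alpha)$.

Take the GLL rule, $\delta\le1/4$ and $\alpha^2=2\delta\varepsilon^2/(M+1)$. Start at $v_0=2\varepsilon/L$, with $u_0<-1$ chosen so that $f_0=\Delta$. Replace the BB trial steps by $3/(2L),2/L,2/L,\dots$.

The first step lowers $f$ by $3(\alpha^2+\varepsilon^2)/(2L)$, which is enough to satisfy (3) for all $k\le M$. While $u\le-1$, every later step preserves $|v|=\varepsilon/L$ and lowers $f$ by $2\alpha^2/L$. Since $(M+1)\alpha^2\ge\delta(\alpha^2+\varepsilon^2)$, the steps with $k>M$ are accepted too. Hence

$$N\ge(1-o(1))\frac{(M+1)L\Delta}{4\delta\varepsilon^2}\qquad(\varepsilon\to0).$$

An improvement of (4) must therefore use the memory rule or the formula (2). We use each in turn.

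## 3. Complexity analysis

We consider the following assumptions.

**(H1)** $f(x_0)-\inf f\le\Delta$.

**(H2)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**(H3)** $f$ is twice differentiable and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$, where $\omega$ is a given nondecreasing function with $\omega(r)\to0$ as $r\to0$.

Put $\hat L=\max\{L,1/\lambda_-\}$. From now on the parameters satisfy

$$\delta\le\tfrac12,\quad \rho(1-\delta)\ge\tfrac25,\quad \lambda_{\min}\le\frac1L,\quad \lambda_{\max}\ge\frac{200}L,\quad \frac1{\hat L}\le\lambda_0\le\lambda_{\max}. \tag{P}$$

For a given memory rule, $\mathcal N_1(\varepsilon)$ denotes the supremum of $N$ over all instances $(n,f,x_0,\lambda_0)$ satisfying (H1) and (H2). The supremum under (H1)–(H3) is $\mathcal N_2(\varepsilon)$. In asymptotic statements $\varepsilon\to0$, while $L$, $\Delta$, $\omega$ and the remaining stepsize parameters are fixed. We also put

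$$q=L\lambda_{\max},\qquad \beta=\frac{4\delta}{5\hat L},\qquad c_1=1+q,\qquad c_2=1+\frac q{2\delta}.$$

The first lemma collects elementary estimates. Inequalities (9) and (10) and the bound on $N$ are standard; compare [9,11,17].

**Lemma 3.1:** *Suppose that* (H1) *and* (H2) *hold. For every memory rule and every $k<N$,*

$$f_{k+1}\le R_k-\beta\|g_k\|^2, \tag{9}$$

$$\|g_{k+1}\|\le c_1\|g_k\|, \tag{10}$$

$$R-f_k\le c_2(R-f_{k+1})\quad\text{for all }R\ge R_k. \tag{11}$$

*Moreover, $N\le(M+1)\Delta/(\beta\varepsilon^2)$.*

***Proof:*** Since $\gamma_k\le L$, every $\lambda_k$ lies in $[1/\hat L,\lambda_{\max}]$. By the descent lemma, every $t\le2(1-\delta)/L$ satisfies (3). Thus (P) gives

$$t_k\ge\min\{\lambda_k,\,4/(5L)\}, \tag{12}$$

and (9) follows. Inequality (10) is immediate from (H2). The descent lemma and (3) give

$$f_{k+1}-f_k\le\tfrac L2t_k^2\|g_k\|^2\le\frac q{2\delta}(R-f_{k+1}),$$

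which is (11).

Start from a finite index $K\le N$, and repeatedly replace the current index $j>0$ by an index attaining the maximum in $R_{j-1}$. This produces a chain $0=i_0<\dots<i_p=K$ with

$$f_{i_{r-1}}=R_{i_r-1},\qquad i_r-i_{r-1}\le M_{i_r-1}+1. \tag{13}$$

By (9), $f$ falls by at least $\beta\varepsilon^2$ along each link of the chain. Hence $p\le\Delta/(\beta\varepsilon^2)$, and $K\le(M+1)p$. □

Inequality (11) says that the function values can approach the reference value at most geometrically. An iterate very close to that value is therefore both preceded and followed by many small gradients, during which HNS shortens its memory. This is the idea of the next theorem.

**Theorem 3.2:** *Suppose that* (H1) *and* (H2) *hold and that the HNS rule is used. Let $\ell\ge m+2$ and $h\ge1$ be integers with $2\ell+3h\ge M+2$, and put $\zeta=\beta\eta_1^2/\max\{c_1^{2\ell},c_2^h\}$. Then*

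$$N\le\frac{(m+1)\Delta}{\beta\varepsilon^2}+2h(M+1)^2\Big(1+\frac\Delta\zeta\Big). \tag{14}$$

***Proof:*** Since $M_{k+1}\le M_k+1$, the sequence $k-M_k$ is nondecreasing and $R_k$ is nonincreasing. Take the chain (13) with $K=N$. Call a node $i_r$ *calm* if $r\ge h$ and $f_{i_{r-h}}-f_{i_r}<\zeta$. Call a link calm if both its ends are calm.

*Step 1: gradients near a calm node are small.* Let $i=i_r$ be calm and let $R=f_{i_{r-h}}=R_{i_{r-h+1}-1}$. As $i_{r-h+1}-1\le i-h$, we have $R\ge R_k$ for $k\ge i-h$. By (9) and (11),

$$\beta\|g_k\|^2\le R-f_{k+1}<c_2^{\,i-1-k}\zeta,\qquad i-h\le k\le i-1.$$

Applying (10) from the index $i-1$ onwards, we conclude that

$$\|g_k\|_\infty<\eta_1\qquad\text{for } i-h\le k\le\min\{i+\ell-1,N\}. \tag{15}$$

*Step 2: on a calm link from $i$ to $j$, either $M_{j-1}=m$ or $M_{j-1}<M_{i-1}$.* Assume that $M_{j-1}>m$, and consider the updates (6) for $k=i,\dots,j-1$.

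If $j-i\le\ell+h$, then (15) puts all these updates in the third case of (6). Hence $M_{j-1}=M_{i-1}-(j-i)$.

Suppose that $j-i>\ell+h$. By (15), the first $\ell$ updates and the last $h$ updates are in the third case. For $k\le j-1$, (13) gives

$$k-M_k\le j-1-M_{j-1}\le i.$$

In particular, $M_{i+\ell-1}\ge\ell-1>m$. Since also $M_{j-1}>m$, each of these $\ell+h$ updates lowers the memory by exactly one. It follows that $M_{j-1}\le M-h$, and so $j-i\le M-h+1$. Each remaining update raises the memory by at most one. Therefore

$$M_{j-1}-M_{i-1}\le(j-i)-2(\ell+h)\le M+1-2\ell-3h\le-1.$$

*Step 3: counting.* We have $\sum_{r\ge h}(f_{i_{r-h}}-f_{i_r})\le h\Delta$. So at most $h(1+\Delta/\zeta)$ nodes, and at most $E=2h(1+\Delta/\zeta)$ links, are not calm.

The node $i_0$ is not calm, so the calm links form at most $E$ maximal runs. By Step 2, each run contains at most $M$ links with $M_{j-1}>m$. By (13), all but $E(M+1)$ links therefore have length at most $m+1$. Every link has length at most $M+1$, and there are at most $\Delta/(\beta\varepsilon^2)$ links. This proves (14). □

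**Corollary 3.3:** *For the HNS rule, let $m$ be fixed and let $M\le\theta\ln(1/\varepsilon)$, where*

$$0<\theta<\theta_-:=\frac2{\ln(1+q)}+\frac6{\ln(1+q/(2\delta))}.$$

*Then $\mathcal N_1(\varepsilon)\le(m+1+o(1))\Delta/(\beta\varepsilon^2)$.*

***Proof:*** Choose $s\in(\theta/\theta_-,1)$ and set

$$\ell=\Big\lceil\frac{s\ln(1/\varepsilon)}{\ln c_1}\Big\rceil,\qquad h=\Big\lceil\frac{2s\ln(1/\varepsilon)}{\ln c_2}\Big\rceil.$$

Theorem 3.2 applies for small $\varepsilon$, and the last term of (14) is $O(\varepsilon^{-2s}\ln^3(1/\varepsilon))$. □

We now turn to (H3), where the BB formula matters and the memory rule does not. We need the inequality

$$\ln|1-tz|\le\frac z{2-z}\,(t-2),\qquad 0<z\le1,\quad t\ge\tfrac45. \tag{16}$$

It plays a role similar to that of the endpoint inequality in [5]. If $tz>1$, two applications of $\ln w\le w-1$ give

$$\ln(tz-1)=\ln\frac{tz-1}{2-z}+\ln(2-z)\le\frac{tz-1}{2-z}-z=\frac{z(t-2)-(1-z^2)}{2-z}.$$

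If $tz\le1$, the bound $\ln(1-w)\le-2w/(2-w)$ gives

$$\ln(1-tz)\le\ln\big(1-\tfrac45z\big)\le-\frac{4z}{5-2z}\le-\frac{6z}{5(2-z)}\le\frac{z(t-2)}{2-z}.$$

This proves (16).

The next lemma concerns a quadratic model with $L=1$. In it, $a_j$ represents the squared gradient norm, $b_j/a_j$ the curvature along the gradient, and $D_j$ the decrease of the function after $j$ steps.

**Lemma 3.4:** *Let $\mu$ be a probability measure on $[-1,1]$, let $0<\tau\le1$, and let $t_j\in[4\tau/5,q]$ for $j\ge0$. Define*

$$p_j(z)=\prod_{i<j}(1-t_iz),\quad a_j=\int p_j^2\,d\mu,\quad b_j=\int zp_j^2\,d\mu,\quad D_j=\sum_{i<j}\big(t_ia_i-\tfrac12t_i^2b_i\big),$$

*and $a_*=\inf_ja_j$. Suppose that, for every $j$,*

(a) $t_{j+1}b_j\le a_j$;

(b) *$b_j>0$ implies $t_{j+1}\ge4/5$;*

(c) *$t_j<\tau$ implies $b_j\ge4a_j/5$.*

*Then for every $\sigma\in(0,1)$ there is $j\ge1$ with $D_j>(1-\sigma)\tau ja_*$.*

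***Proof:*** Put $S_j=\sum_{i<j}t_i$. Telescoping gives

$$D_j=\int\varphi_j\,d\mu,\qquad \varphi_j(z)=\frac{1-p_j(z)^2}{2z},\qquad \varphi_j(0)=S_j. \tag{17}$$

Note that $\varphi_j\ge0$ on $[-1,1/q]$. Let $\bar t=\limsup t_j$, and choose an infinite set $J$ of indices along which $t_{j+1}\to\bar t$.

*Case 1: the smallest point of the support of $\mu$ is $-w<0$.* For every $w''\in(0,w)$,

$$a_j\ge\mu([-w,-w''])\prod_{i<j}(1+t_iw'')^2, \tag{18}$$

so $a_j$ grows at least exponentially. After passing to a subset of $J$, the probability measures $\nu_j=p_j^2\mu/a_j$ converge weakly along $J$ to a measure $\nu$ on $[-w,1]$.

Take $0<w'<w''<w$ and $t'>\bar t$. For all large $i$ we have $|1-t_iz|\le1+t_iw'$ on the interval $(-w',w'+2/t')$. By (18), the $\nu_j$-measure of this interval tends to zero. These open intervals exhaust $I=(-w,w+2/\bar t)$, so $\nu(I)=0$.

By (a), the mean of $\nu$ is at most $1/\bar t$, which is the midpoint of $I$. Hence $\nu(\{-w\})\ge1/2$.

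With $z_1=\min\{w/2,1/q\}$, formula (17) yields

$$D_j\ge-\frac1{2z_1}-a_j\int_{|z|>z_1}\frac{d\nu_j}{2z}.$$

Since $[-z_1,z_1]\subset I$, the integral converges along $J$ to

$$\int\frac{d\nu}{2z}\le-\frac1{4w}+\frac1{4(w+2/\bar t)}<0.$$

Thus $D_j$ grows exponentially along $J$. As $a_*\le a_0=1$, the conclusion follows.

*Case 2: $\mu$ is supported on $[0,1]$.* Put $\mu_0=\mu(\{0\})$, so that $a_j\ge\mu_0$ for all $j$. If $0<z_0<2/\bar t$, then the $p_j$ are uniformly bounded on $(0,z_0]$ and tend to zero there pointwise. Hence

$$\int_{(0,z_0]}p_j^2\,d\mu\to0. \tag{19}$$

It follows that $b_j\ge z_0(a_j-\mu_0)-o(1)$, and (a) gives

$$(t_{j+1}z_0-1)a_j\le t_{j+1}z_0\mu_0+o(1).$$

Letting first $j\to\infty$ in $J$ and then $z_0\uparrow2/\bar t$, we obtain

$$\mu_0\le a_*\le\limsup_{j\in J}a_j\le2\mu_0. \tag{20}$$

If $\mu_0=0$, choose $z_1\in(0,1/q]$ with $\mu((z_1,1])>0$. By (17) and (20),

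$$D_j\ge\tfrac12\mu((z_1,1])-\frac{a_j}{2z_1}>0$$

for large $j\in J$. This suffices because $a_*=0$.

Now let $\mu_0>0$. By (17) and (20),

$$D_j\ge\mu_0S_j-\tfrac q2a_j\ge\mu_0S_j-O(1),\qquad j\in J. \tag{21}$$

We claim that for every $\kappa>0$ there is a constant $C_\kappa\ge0$ such that

$$a_j\ge\mu_0+\kappa\quad\Longrightarrow\quad S_j\ge2j-C_\kappa. \tag{22}$$

It is enough to consider large $j$. If $a_j>\mu_0$, then $p_i^2\mu$ has positive mass on $(0,1]$ for every $i\le j$. So $b_i>0$ for these $i$, and (b) gives $t_1,\dots,t_j\ge4/5$. Fix $0<z_0<\min\{1,2/\bar t\}$. If $a_j\ge\mu_0+\kappa$ and $j$ is large, (19) provides a point $z\in(z_0,1]$ with $p_j(z)^2\ge\kappa/2$. By (16),

$$\tfrac12\ln(\kappa/2)\le\ln(1+q)+\frac z{2-z}\sum_{i=1}^{j-1}(t_i-2).$$

Since $z/(2-z)\ge z_0/2$, the sum is bounded below independently of $j$. This proves (22).

If $a_*>\mu_0$, then (22) applies to every $j$ with $\kappa=a_*-\mu_0$. By (20) and (21), along $J$ we have

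$$D_j\ge2\mu_0j-O(1)\ge a_*j-O(1).$$

If $a_*=\mu_0$, consider an index $i$ with $t_i<\tau$. By (c), $a_i-\mu_0\ge b_i\ge4\mu_0/5$, so (22) applies to $i$ with $\kappa=4\mu_0/5$. Given $j$, take the last such $i<j$. Then

$$S_j\ge2i-C_\kappa+\tau(j-i-1)\ge\tau j-C_\kappa-1.$$

If there is no such $i$, then $S_j\ge\tau j$. Thus (21) gives $D_j\ge\tau a_*j-O(1)$ along $J$.

In both situations $a_*>0$, so every sufficiently large $j\in J$ has the required property. □

**Lemma 3.5:** *For every $\sigma\in(0,1)$ there is an integer $T\ge1$, depending only on $\sigma,L,\omega,\delta,\rho,\lambda_{\min},\lambda_{\max},\lambda_-$, with the following property. In every run satisfying* (H2) *and* (H3), *if $k+T<N$ and $\|g_k\|\le1/T$, then*

$$f_{k+j}\le f_k-(1-\sigma)\frac{j\varepsilon^2}{\hat L}\qquad\text{for some }j\in\{1,\dots,T\}. \tag{23}$$

***Proof:*** Suppose not. Then for each $T$ there is a run, with its own dimension, objective, tolerance and memory sequence, and an index at which the assertion fails. Renumber that index as $0$.

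Divide $f$ and $\varepsilon$ by $L$ and multiply all stepsizes by $L$. We may then take $L=1$, $\lambda_{\max}=q$ and $\tau:=1/\hat L\le1$. Write $G=\|g_0\|$ and $A=\nabla^2f(x_0)$. We have $G\to0$ as $T\to\infty$.

Let $\mu^{(T)}$ be the probability measure on the eigenvalues of $A$ for which $\int p\,d\mu^{(T)}=g_0^\top p(A)g_0/G^2$ for all polynomials $p$. Along a diagonal subsequence, $\mu^{(T)}$ converges weakly to a probability measure $\mu$ on $[-1,1]$, each stepsize $t_j^{(T)}$ converges to some $t_j\in[4\tau/5,q]$, and $\varepsilon^2/G^2$ converges to some $e_*\in[0,1]$. Define $a_j,b_j,D_j$ from these limits as in Lemma 3.4.

Fix $j$. By (10), all iterates and trial points of iterations $0,\dots,j$ lie in a ball of radius $O(G)$ about $x_0$. By (H3), the Hessian equals $A+o(1)$ on that ball, uniformly in the dimension. Hence $g_{i+1}=(I-t_i^{(T)}A)g_i+o(G)$ for $i\le j$. Induction and Taylor's formula give

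$$\frac{\|g_j\|^2}{G^2}\to a_j,\qquad \frac{g_j^\top Ag_j}{G^2}\to b_j,\qquad \frac{\gamma_j\|g_j\|^2}{G^2}\to b_j,\qquad \frac{f_0-f_j}{G^2}\to D_j.$$

We check the hypotheses of Lemma 3.4. If $\gamma_j>0$, then $1\le\lambda_{j+1}\le1/\gamma_j$ by (P). So $t_{j+1}^{(T)}\gamma_j\le1$ whatever the sign of $\gamma_j$, which gives (a). If $b_j>0$, then $\gamma_j>0$ for large $T$, and (12) gives (b).

If $t_j<\tau$, then for large $T$ iteration $j$ backtracked and rejected $t'=t_j^{(T)}/\rho$. Since $R_j\ge f_j$, Taylor's formula gives

$$t'g_j^\top Ag_j\ge2(1-\delta)\|g_j\|^2-o(G^2).$$

In the limit, $t_jb_j\ge2\rho(1-\delta)a_j\ge4a_j/5$. As $t_j<1$, this gives (c).

Finally, $\|g_j\|\ge\varepsilon$ for $j\le T$, so $e_*\le a_*$. The failure of (23) then gives $D_j\le(1-\sigma)\tau ja_*$ for every $j\ge1$. This contradicts Lemma 3.4. □

The decrease in (23) could later be undone, because the line search allows a return to old function values. The next proof uses (11) to show that almost all of it becomes permanent.

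**Theorem 3.6:** *Suppose that* (H1)–(H3) *hold. For every $\sigma>0$ there is a constant $C_\sigma$ such that, for every memory rule and every $\varepsilon>0$,*

$$N\le(1+\sigma)\frac{\hat L\Delta}{\varepsilon^2}+C_\sigma(M+1).$$

*The constant depends only on $\Delta$ and the quantities listed in Lemma 3.5.*

***Proof:*** Take $\sigma\in(0,1)$ and the corresponding $T$. Put

$$d=\min\{\beta/T^2,\sigma\Delta\},\qquad n_0=\Big\lceil\frac{\hat Ld}{(1-\sigma)\varepsilon^2}\Big\rceil.$$

Choose an integer $r$ with $(1-c_2^{-T})^r\le\sigma$, and set $K=n_0+r(T+M)$. The numbers

$$W_k=\max_{0\le j\le\min(k,M)}f_{k-j}$$

are nonincreasing and satisfy $W_k\ge R_k$. We prove that

$$W_{a+K}\le W_a-(1-\sigma)d\qquad\text{whenever }a+K\le N. \tag{24}$$

Mark the index $a$. From a marked index $k$ with $k+T<N$, mark one further index as follows.

* If $\|g_k\|>1/T$, mark $k+1$. By (9), $f_{k+1}\le W_a-d$.
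* Otherwise mark an index $k+j$ given by (23).

By induction, every marked $k$ satisfies

$$f_k\le W_a-\min\{d,\,(1-\sigma)(k-a)\varepsilon^2/\hat L\}.$$

In particular, $f_k\le b:=W_a-d$ for all marked $k\ge a+n_0$. Also, for every $i\in[a,N]$, the interval $[i-T,i]$ contains a marked index.

Let $s\ge a+n_0$ and $s+T\le i\le N$, and choose a marked $k\in[i-T,i]$. Then $k\ge s$, and (11) with $R=W_s$ gives

$$W_s-f_i\ge c_2^{-T}(W_s-f_k)\ge c_2^{-T}(W_s-b).$$

If $s+T+M\le N$, we may apply this to all $i\in[s+T,s+T+M]$ and obtain

$$W_{s+T+M}-b\le(1-c_2^{-T})(W_s-b).$$

Starting from $W_{a+n_0}-b\le d$ and iterating $r$ times gives $W_{a+K}-b\le\sigma d$. This is (24).

By (24) and (H1), $\lfloor N/K\rfloor(1-\sigma)d\le\Delta$. Since $d\le\sigma\Delta$,

$$N\le K\Big(1+\frac\Delta{(1-\sigma)d}\Big)\le\frac{1+\sigma}{(1-\sigma)^2}\,\frac{\hat L\Delta}{\varepsilon^2}+\big(1+r(T+M)\big)\Big(1+\frac\Delta{(1-\sigma)d}\Big).$$

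The numbers $d$, $r$ and $T$ do not depend on $\varepsilon$, $M$, $n$ or the memory rule. As $\sigma$ can be arbitrarily small, the theorem follows. □

## 4. Worst-case examples

We now test the bounds of Section 3 on explicit functions of at most two variables. The key observation is that the BB formula repeats the previous stepsize whenever consecutive gradients are orthogonal, whatever their lengths.

**Lemma 4.1:** *Let $1\le Q\le q/50$ and $t=50Q/L$. Suppose that the numbers $G_0,\dots,G_K\ge\varepsilon$ and $F_0,\dots,F_K$ satisfy*

$$G_{k+1}\le QG_k,\qquad |F_{k+1}-F_k|\le QtG_k^2\qquad(k<K). \tag{25}$$

*Let $v_k$ alternate between the two coordinate vectors of $\mathbb R^2$, and put $x_0=0$ and $x_{k+1}=x_k+tG_kv_k$. Then there is a function $f\in C^2(\mathbb R^2)$ satisfying* (H2) *with*

$$f(x_k)=F_k,\qquad \nabla f(x_k)=-G_kv_k,\qquad \inf f\ge\min_kF_k-\tfrac t3\max_kG_k^2.$$

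*Its Hessian has Lipschitz constant at most $C_0L/(t\min_kG_k)$, where $C_0$ is an absolute constant.*

*If, in addition, $F_{k+1}\le R_k-\delta tG_k^2$ for all $k<K$, then Algorithm 1 with $\lambda_0=t$ generates these points, and $N>K$.*

***Proof:*** Let $\xi(x)$ be the sum of the coordinates of $x$, and let $\xi_k=\xi(x_k)$. Then $\xi_{k+1}-\xi_k=tG_k$. With $\chi(s)=10s^3-15s^4+6s^5$, define

$$\phi(\xi)=F_k+(F_{k+1}-F_k)\,\chi\Big(\frac{\xi-\xi_k}{tG_k}\Big)\qquad\text{on }[\xi_k,\xi_{k+1}],$$

and extend $\phi$ by constants. Then $\phi\in C^2$ and $\phi'(\xi_k)=0$. Put $r_k=\frac t3\min\{G_{k-1},G_k\}$, with $G_{-1}=G_0$, and define

$$f(x)=\phi(\xi(x))-\sum_{k=0}^KG_k\,v_k^\top(x-x_k)\Big(1-\frac{\|x-x_k\|^2}{r_k^2}\Big)_+^3.$$

On the support of the $k$th summand,

$$|\xi(x)-\xi_k|\le\sqrt2\,r_k<\tfrac t2\min\{G_{k-1},G_k\}.$$

The supports are therefore disjoint. The interpolation conditions and the lower bound on $f$ follow.

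Since $|\chi''|\le6$ on $[0,1]$, the Hessian of $\phi\circ\xi$ has norm at most $12Q/t$. With $s=\|x-x_k\|/r_k\le1$, the Hessian of the $k$th summand has norm at most

$$\frac{G_k}{r_k}\,s(1-s^2)(18+6s^2)\le\frac{10G_k}{r_k}\le\frac{30Q}t.$$

Hence $\|\nabla^2f\|\le42Q/t\le L$. Differentiating each polynomial piece once more bounds the third derivatives by an absolute multiple of $Q/(t^2\min_kG_k)$. This gives the stated Lipschitz constant.

Finally, $v_{k+1}\perp v_k$ implies $\gamma_k=1/t$. By induction, each trial stepsize equals $t$ and is accepted. □

**Theorem 4.2:** *For fixed $m$ and every memory rule,*

$$\liminf_{\varepsilon\to0}\varepsilon^2\mathcal N_1(\varepsilon)\ge\frac{(m+1)L\Delta}{800\,\delta}.$$

*For the GLL and PMV rules with fixed $M$, the same bound holds with $M+1$ in place of $m+1$.*

***Proof:*** Take $Q=4$ and $t=200/L$. Let $G_k=\varepsilon$ when $3$ divides $k$, and $G_k=2\varepsilon$ otherwise.

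The numbers $tL_k=\sqrt{1+(G_k/G_{k-1})^2}$, $k\ge1$, then run periodically through $\sqrt5,\sqrt2,\sqrt5/2$. Rule (7) never lowers the memory, and raises it at every third step until it reaches $M$.

So $M_k\ge p$ for all $k\ge k_0$, where $(p,k_0)=(M,3M)$ for PMV and GLL, and $(p,k_0)=(m,0)$ for an arbitrary rule. Put $d=4\delta t\varepsilon^2$ and

$$F_k=-kd\quad(k\le k_0),\qquad F_k=-\Big(k_0+\Big\lceil\frac{k-k_0}{p+1}\Big\rceil\Big)d\quad(k\ge k_0).$$

Condition (25) holds. For $k<k_0$ we have $F_{k+1}=F_k-d$. For $k=k_0+i(p+1)+j$ with $0\le j\le p$, we have $R_k\ge F_{k-j}=F_{k+1}+d$. As $d\ge\delta tG_k^2$, every step is accepted.

Let $K$ be the largest index with $F_K\ge-\Delta+2t\varepsilon^2$. Lemma 4.1 gives an instance satisfying (H1) and (H2), with $N>K=(1-o(1))(p+1)\Delta/d$. □

When $\lambda_-\ge1/L$ and $m,M$ are fixed, Lemma 3.1, Corollary 3.3 and Theorem 4.2 determine the complexity up to absolute factors as $\varepsilon\to0$. It is $(m+1)L\Delta/(\delta\varepsilon^2)$ for HNS, and $(M+1)L\Delta/(\delta\varepsilon^2)$ for PMV and GLL.

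The next theorem shows where the advantage of HNS ends. The combination $2\ell+3h$ from Theorem 3.2 reappears.

**Theorem 4.3:** *Consider the HNS rule. Let $2\le Q\le q/50$, $t=50Q/L$, $\varepsilon<\eta_2$ and $\Delta\ge3t\eta_2^2$. Put*

$$B=1+\frac Q\delta,\qquad \ell=\Big\lceil\frac{\ln(\eta_2/\varepsilon)}{\ln Q}\Big\rceil,\qquad h=\Big\lceil\frac{2\ln(\eta_2/\varepsilon)}{\ln B}\Big\rceil.$$

*If $M\ge2\ell+3h-1$, then for all $m$ and $M_0$,*

$$\mathcal N_1(\varepsilon)\ge\frac{(M+1)\Delta}{3\delta t\varepsilon^2}.$$

***Proof:*** We first fill the memory. Set

$$G_k=\eta_2\quad(0\le k\le M),\qquad F_0=0,\qquad F_k=-\delta t\eta_2^2\quad(1\le k\le M+1). \tag{26}$$

By (6), $M_k\ge k$ for $k\le M$. Hence $R_k=0$ and these steps are accepted.

We then repeat a cycle of length $P=M-h+1\ge2(\ell+h)$. For $0\le j<P$ let

$$\Gamma_j=\min\{\eta_2,\ \varepsilon Q^j,\ \varepsilon B^{(P-1-j)/2}\}.$$

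With $k_i=M+1+iP$ for $i\ge0$, define

$$G_{k_i+j}=\Gamma_j,\qquad F_{k_i+j+1}=F_{k_i}-\delta t\Gamma_j^2.$$

Since $\Gamma_{P-1}=\varepsilon$, a whole cycle lowers the function by only $\delta t\varepsilon^2$.

We verify (25). We have $\Gamma_0=\varepsilon\le\Gamma_j$, $\Gamma_{j+1}\le Q\Gamma_j$ and $\Gamma_{j-1}^2\le B\Gamma_j^2$. For $j\ge1$, the change of $F$ at step $k_i+j$ has modulus

$$\delta t|\Gamma_j^2-\Gamma_{j-1}^2|\le\delta t(B-1)\Gamma_j^2=Qt\Gamma_j^2.$$

For $j=0$ and for the steps in (26), the change is at most $\delta tG_k^2$. Thus (25) holds.

Next we show that the memory recovers in every cycle. Suppose that $M_{k_i-1}\ge M-h$, which is true for $i=0$. The first $\ell$ updates of the cycle leave a memory of at least $M-h-\ell$. At the next $P-\ell-h\ge\ell+h$ positions we have $\Gamma_j=\eta_2$, so the memory returns to $M$. After the last $h$ updates,

$$M_{k_{i+1}-1}\ge M-h=P-1.$$

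This continues the induction. Since $k-M_k$ is nondecreasing, it also gives $M_{k_i+j}\ge j$ for $0\le j<P$. Hence $R_{k_i+j}\ge F_{k_i}$, and every step of the cycle is accepted.

Stop at $K=k_I$, where $I=\lfloor\Delta/(2\delta t\varepsilon^2)\rfloor$. Lemma 4.1 gives

$$f_0-\inf f\le\tfrac12\Delta+\big(2\delta+\tfrac13\big)t\eta_2^2\le\Delta.$$

Finally, $N>K\ge(I+1)P$, and $P\ge2(M+1)/3$ because $3h\le M+1$. □

Three choices of $Q$ are of interest.

* **$Q=2$.** If $L\Delta\ge3$, $\varepsilon<\eta_2$ and $M\ge7\ln(1/\varepsilon)$, then $\mathcal N_1(\varepsilon)\ge(M+1)L\Delta/(300\delta\varepsilon^2)$. So HNS attains (4) up to an absolute factor.

* **$Q=q/50$.** If $\Delta\ge3\lambda_{\max}\eta_2^2$ and $M\ge\theta\ln(1/\varepsilon)$ with
$$\theta>\theta_+:=\frac2{\ln(q/50)}+\frac6{\ln(1+q/(50\delta))},$$
then $\mathcal N_1(\varepsilon)=\Theta(M\varepsilon^{-2})$. Both $\theta_-$ and $\theta_+$ are asymptotic to $8/\ln q$ as $q\to\infty$ with $\delta$ fixed.

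* **$Q=10$.** For the values $\varepsilon=10^{-5}$, $\delta=10^{-4}$ and $M=15$ used in [9], we get $\ell=4$ and $h=2$. The slow cycle therefore already exists for these values, provided that $q\ge500$ and $L\Delta\ge15$.

The Hessians of these examples vary faster and faster as $\varepsilon\to0$, which a fixed modulus in (H3) forbids. We finish by showing that Theorem 3.6 is sharp.

**Theorem 4.4:** *Let $\omega(r)=L_Hr$ with $L_H>0$.*

(i) *For every memory rule with $M=o(\varepsilon^{-2})$,*
$$\lim_{\varepsilon\to0}\varepsilon^2\mathcal N_2(\varepsilon)=\hat L\Delta.$$

(ii) *There is $\Delta_0=\Delta_0(L,L_H)$ such that, for $\Delta\ge\Delta_0$, the HNS and GLL rules satisfy $\mathcal N_2(\varepsilon)=\Theta(\varepsilon^{-2}+M)$ as $\varepsilon\to0$, uniformly in $m$, $M_0$ and $M$.*

***Proof:*** The upper bounds follow from Theorem 3.6.

(i) Suppose first that $\hat L=L$. We use the classical balanced zigzag (compare [4,5]) in the valley (8). Take $\alpha=\varepsilon/\sqrt2$, $v_0=\alpha/L$ and $\lambda_0=2/L$, and choose $u_0<-1$ so that $f_0=\Delta$. Assumptions (H1)–(H3) hold for small $\varepsilon$.

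While the iterates stay in $u\le-1$, the gradients are $(-\alpha,(-1)^k\alpha)$. They have norm $\varepsilon$, and consecutive ones are orthogonal. Every trial step thus equals $2/L$. It lowers $f$ by $\varepsilon^2/L$ and is accepted because $\delta\le1/2$. This continues until $f_k=O(\varepsilon)$, so $N\ge(1-o(1))L\Delta/\varepsilon^2$.

Suppose now that $\hat L=1/\lambda_->L$. Take $f(u)=\varepsilon\tilde\psi(u)$ on $\mathbb R$, where $\tilde\psi\ge0$ is smooth, equals $-u-e^u$ for $u\le-1$ and vanishes for $u\ge0$. Choose $\lambda_0=\lambda_-$ and $u_0<-1$ with $f_0=\Delta$. Then $u_0\le-\Delta/\varepsilon$, and (H1)–(H3) hold for small $\varepsilon$.

On $u\le-1$ the function is strictly concave and $|f'|>\varepsilon$. So every step there is accepted, has $\gamma_k<0$, and is followed by the trial step $\lambda_-$. While $u_k\le-\varepsilon^{-1/2}$, each step has length $(1+o(1))\lambda_-\varepsilon$. Hence $N\ge(1-o(1))\Delta/(\lambda_-\varepsilon^2)$.

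(ii) The lower bounds in (i) do not depend on the memory, so it remains to show that $\mathcal N_2(\varepsilon)>M$ for $\varepsilon\le\eta_2$. Apply Lemma 4.1 with $Q=1$, $t=50/L$, $K=M+1$ and

$$G_k=G:=\max\Big\{\eta_2,\frac{C_0L}{tL_H}\Big\},\qquad F_0=0,\qquad F_k=-\delta tG^2\quad(k\ge1).$$

The resulting function satisfies (H2) and (H3), and it satisfies (H1) when $\Delta\ge\Delta_0:=tG^2$. Both rules give $M_k\ge k$ for $k\le M$. All steps are therefore accepted, and $N>M$. □

## 5. Conclusions

We have determined when the upper bound on the memory affects the worst-case complexity of the adaptive GBB method. Under (P), with $m$ fixed and $\Delta$ large enough, the results for the HNS rule are as follows.

| Function class | Size of $M$ | Worst-case iterations |
|---|---|---|
| Lipschitz gradient | $M\le\theta\ln(1/\varepsilon)$, $\theta<\theta_-$ | $\Theta((m+1)\varepsilon^{-2})$ |
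| Lipschitz gradient | $M\ge\theta\ln(1/\varepsilon)$, $\theta>\theta_+$ | $\Theta(M\varepsilon^{-2})$ |
| Lipschitz gradient and Hessian | $M=o(\varepsilon^{-2})$ | $(1+o(1))\hat L\Delta\varepsilon^{-2}$ |
| Lipschitz gradient and Hessian | arbitrary | $\Theta(\varepsilon^{-2}+M)$ |

The first row is due to the adaptation by the gradient norm, and it fails for PMV and GLL. The third row is due to the BB stepsize, and it holds for every memory rule. It gives a rigorous worst-case counterpart of the observation in [9] that the upper bound is not critical. It also identifies a parameter that does matter: a trial stepsize $\lambda_-<1/L$ after negative curvature raises the exact constant from $L\Delta$ to $\Delta/\lambda_-$.

Two questions remain open. We have not closed the gap between $\theta_-$ and $\theta_+$ for finite $q$, and our compactness argument gives no explicit value of $C_\sigma$.

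## References

[1] Barzilai J, Borwein JM. Two-point step size gradient methods. IMA J Numer Anal. 1988;8:141–148.

[2] Raydan M. On the Barzilai and Borwein choice of steplength for the gradient method. IMA J Numer Anal. 1993;13:321–326.

[3] Dai YH, Liao LZ. R-linear convergence of the Barzilai and Borwein gradient method. IMA J Numer Anal. 2002;22:1–10.

[4] Li D, Sun R. On a faster R-linear convergence rate of the Barzilai–Borwein method. 2021. arXiv:2101.00205.

[5] Yang S, Yuan YX. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. 2026. arXiv:2608.07839.

[6] Raydan M. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. SIAM J Optim. 1997;7:26–33.

[7] Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method. SIAM J Numer Anal. 1986;23:707–716.

[8] Plagianakos VP, Magoulas GD, Vrahatis MN. Deterministic nonmonotone strategies for effective training of multilayer perceptrons. IEEE Trans Neural Networks. 2002;13:1268–1284.

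[9] Nosratipour H, Solaymani Fard O, Hashemi Borzabadi A. An adaptive nonmonotone global Barzilai–Borwein gradient method for unconstrained optimization. Optimization. 2017. DOI:10.1080/02331934.2017.1287702.

[10] Aragón-Artacho FJ, Campoy R, Pérez-Aros P, Torregrosa-Belén D. Nonmonotone subgradient methods based on a local descent lemma. 2025. arXiv:2510.19341.

[11] Cartis C, Sampaio PR, Toint PL. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization. 2015;64:1349–1361.

[12] Grapiglia GN, Sachs EW. On the worst-case evaluation complexity of non-monotone line search algorithms. Comput Optim Appl. 2017;68:555–577.

[13] Grapiglia GN, Sachs EW. A generalized worst-case complexity analysis for non-monotone line searches. Numer Algorithms. 2021;87:779–796.

[14] Yang S, Yuan YX. R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. 2026. arXiv:2609.12100.

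[15] Cartis C, Gould NIM, Toint PL. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J Optim. 2010;20:2833–2852.

[16] Birgin EG, Martínez JM, Raydan M. Nonmonotone spectral projected gradient methods on convex sets. SIAM J Optim. 2000;10:1196–1211.

[17] Dai YH. On the nonmonotone line search. J Optim Theory Appl. 2002;112:315–330.
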